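# Convexity of Risk-Sensitive Safe Sets Across Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-sensitive safe set collects the initial states from which the Conditional Value-at-Risk (CVaR) of the largest constraint violation, at level $\alpha$, can be brought down to a threshold $r$. These sets are known to be nested in $\alpha$ and $r$. We ask whether they form a convex family, so that sets computed at two levels certify safety at the levels in between. We consider finite-horizon systems with Gaussian disturbances, a compact convex control set, and an integrable maximum cost that is jointly convex in the initial state, controls, and disturbances. Linear systems with convex Lipschitz violation functions are examples. Our primary contribution is a closed-form Minkowski interpolation rule for the safe sets under optimal feedback, together with an exact description of the smooth reparametrizations of $\alpha$ that make the family convex. A coordinate $q(s)$, where $s=\log(1/\alpha)$ and $q'>0$, does so for every such system if and only if $-q''/q'\ge \Phi^{-1}(1-\alpha/2)^{-2}$ at every level. Here $\Phi$ is the standard normal distribution function. We also solve the open-loop version, where the best coordinate is the CVaR of a standard normal variable. That coordinate fails under feedback, and so does the coordinate of Ehrhard's inequality.

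## I. Introduction

Safety verification of a stochastic system returns a set of initial states, and that set depends on a tolerance chosen by the designer. Probabilistic safe sets bound the chance of leaving a constraint set [1]. The risk-sensitive safe sets $\mathcal S_\alpha^r$ of Chapman, Bonalli, Smith, Yang, Pavone, and Tomlin [2] also account for the size of the excursion. They require the optimal CVaR at level $\alpha$ of the largest violation to be at most $r$. Since the appropriate level is rarely known in advance, one usually wants these sets for many values of $\alpha$.

Ref. [2] proves that $\mathcal S_\alpha^r$ grows with $\alpha$ and $r$, and it constructs under-approximations from a soft maximum. An exact dynamic program on an augmented state space is given in [3]. Nestedness alone makes poor use of such computations. If the sets at levels $0.05$ and $0.001$ are known, then at level $0.01$ it certifies only the smaller one.

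More is known for probabilistic safe sets. For linear systems with log-concave disturbances and convex constraints, Vinod and Oishi [4, Thm. 11] show that a Minkowski combination of two such sets lies in a third. Their weights are linear in the logarithm of the safety probability. For Gaussian measures, log-concavity is sharpened by Ehrhard's inequality [5], [6], which replaces the logarithm by $\Phi^{-1}$. Borell [7] and van Handel [8] derive these two properties by adding drifts to a Brownian motion. Chen [9] uses the same device to show that the exponential certainty equivalent of a convex function of a Gaussian vector is convex in the risk parameter; see also [10].

These results do not settle the question for CVaR. A probabilistic safe set concerns a single threshold, whereas CVaR involves all large thresholds under one policy. Ehrhard's inequality can be applied to each threshold, but the resulting pairing of disturbance sequences depends on the threshold and on the future. A feedback controller cannot implement it. We are not aware of an earlier interpolation theorem across levels for CVaR safe sets.

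Our primary contribution is such a theorem for convex systems with Gaussian disturbances (Assumption 1). Theorem 1 gives explicit weights that depend only on the three risk levels. Theorem 2 determines exactly which smooth coordinates for $\alpha$ make the family of safe sets convex for all of these systems. Both results are governed by the two-sided quantile $\Phi^{-1}(1-\alpha/2)$, which enters through the reflection principle. The necessity part of Theorem 2 uses only linear systems with polyhedral violation functions, with no bound on their dimension or horizon.

Our secondary contribution is the corresponding characterization for open-loop control (Theorem 3). The two answers differ, and the difference measures how much convexity feedback can destroy.

*Organization.* Sec. II reviews CVaR. Sec. III treats feedback policies, and Sec. IV treats open-loop controls. Sec. V evaluates the formulas at common risk levels, and Sec. VI concludes. The Appendix constructs the extremal systems.

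## II. Background on Conditional Value-at-Risk

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi:=1-\Phi$. Sums of sets are Minkowski sums. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. Standard results of stochastic calculus can be found in [11].

For an integrable random cost $Y$ and $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(Y):=\inf_{z\in\mathbb R}\Big(z+\tfrac1\alpha E(Y-z)^+\Big).\tag{1}$$
This functional is monotone, subadditive, translation equivariant, and positively homogeneous. It equals the average of the quantile function of $Y$ over $(1-\alpha,1)$, and it has the representation [12]
$$\mathrm{CVaR}_\alpha(Y)=\max\{E(\xi Y):\ 0\le\xi\le1/\alpha,\ E\xi=1\}.\tag{2}$$
In particular,
$$\mathrm{CVaR}_\alpha(Y)\le\tfrac1\alpha EY\ \text{ if }Y\ge0,\qquad |\mathrm{CVaR}_\alpha(Y)-\mathrm{CVaR}_\alpha(Y')|\le\tfrac1\alpha E|Y-Y'|.\tag{3}$$

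The following function appears throughout:
$$b(\alpha):=\Phi^{-1}(1-\alpha/2).\tag{4}$$
By the reflection principle, a Brownian motion reaches the height $b(\alpha)$ by time one with probability $\alpha$. The formula (4) is smooth on $(0,2)$, and differentiating $2\bar\Phi(b(\alpha))=\alpha$ twice gives
$$b''=b\,(b')^2,\qquad b(1)=0.\tag{5}$$

## III. Interpolation of Risk-Sensitive Safe Sets

Consider the system $X_{t+1}=f(X_t,U_t,D_t)$ for $t=0,\dots,T-1$, with $X_0=x$. The state space $S$ is Euclidean, the controls lie in a subset $A$ of a Euclidean space, and $D:=(D_0,\dots,D_{T-1})$. A function $g_K:S\to\mathbb R$ measures the violation of a constraint set $K$. Let $\Pi$ be the class of randomized policies that depend on the history of states and controls.

**Definition 1 (Risk-sensitive safe sets [2]).** For $\alpha\in(0,1)$ and $r\in\mathbb R$, let
$$W_\alpha(x):=\inf_{\pi\in\Pi}\mathrm{CVaR}^\pi_{\alpha,x}\Big(\max_{0\le t\le T}g_K(X_t)\Big),\qquad \mathcal S_\alpha^r:=\{x\in S:W_\alpha(x)\le r\}.$$

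### A. Convex Gaussian Systems

Let $\Gamma(x,u,d)$ be the value of $\max_t g_K(x_t)$ produced by the initial state $x$, the control sequence $u\in A^T$, and the disturbance sequence $d$.

**Assumption 1.**

1. The $D_t$ are independent standard Gaussian vectors in $\mathbb R^m$. The set $A$ is nonempty, compact, and convex, and $f$ and $g_K$ are continuous.
2. $\Gamma$ is jointly convex.
3. $E\max_{u\in A^T}|\Gamma(x,u,D)|<\infty$ for every $x\in S$.

Conditions 2 and 3 hold when $f$ is affine and $g_K$ is convex and Lipschitz. We then call the system *linear*. They also hold for some nonlinear systems, such as the reservoir $X_{t+1}=(X_t-U_t+e^{D_t})^+$ with $g_K(x)=(x-1)^+$. Condition 3 replaces the boundedness of $g_K$ assumed in [2].

We first rewrite $W_\alpha$ in terms of disturbance feedback. Let $\mathcal N$ be the convex set of Borel maps $u:\mathbb R^{mT}\to A^T$ whose component $u_t$ depends only on $d_0,\dots,d_{t-1}$. Let $\mathcal A_\alpha$ be the set of Borel functions $\xi:\mathbb R^{mT}\to[0,1/\alpha]$ with $E\xi(D)=1$.

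**Lemma 1 (Disturbance feedback and duality).** Under Assumption 1,
$$W_\alpha(x)=\inf_{u\in\mathcal N}\mathrm{CVaR}_\alpha\big(\Gamma(x,u(D),D)\big)=\max_{\xi\in\mathcal A_\alpha}\inf_{u\in\mathcal N}E\big(\xi(D)\Gamma(x,u(D),D)\big).\tag{6}$$
Moreover, $W_\alpha(x)$ is convex in $x$, nonincreasing in $\alpha$, and locally Lipschitz on $(0,1)\times S$.

*Proof.* Realize $\pi\in\Pi$ using auxiliary random variables independent of $D$, and let $U$ be the resulting control sequence. Then $u(D):=E(U\mid D)$ defines an element of $\mathcal N$. By Jensen's inequality and (2), its CVaR is no larger than that of $\pi$.

Conversely, run the system with $u\in\mathcal N$, and let $\pi_t$ be a conditional law of $U_t$ given $(X_0,U_0,\dots,X_t)$. Since $D_t$ is independent of $(X_0,U_0,\dots,X_t,U_t)$, the policy $\pi$ produces the same law of states and controls. This proves the first equality.

The expectation in (6) is convex in $u$. It is affine and weak* continuous in $\xi$, and $\mathcal A_\alpha$ is convex and weak* compact in $L^\infty$. Fan's minimax theorem [13] gives the second equality.

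Monotonicity follows from (2), and convexity in $x$ follows from the first equality. By (1), $\alpha W_\alpha(x)$ is concave in $\alpha$. By (3), its absolute value is at most $E\max_u|\Gamma(x,u,D)|$. This quantity is locally bounded in $x$, because $\Gamma$ has an affine minorant and its maximum over a simplex of initial states is attained at a vertex. A locally bounded concave–convex function is locally Lipschitz. ∎

### B. Interpolation Rule

Our first main result combines two safe sets to obtain a subset of a third.

**Theorem 1 (Interpolation across levels).** Let Assumption 1 hold, let $\alpha\in(0,1)$, and write $b=b(\alpha)$. Let $\lambda\in[0,1]$ and $c_0,c_1\in\mathbb R$ satisfy $(1-\lambda)c_0+\lambda c_1=0$, and define
$$\alpha_i:=\alpha\exp(-bc_i-c_i^2/2),\qquad i=0,1.$$
Then, for all $x^0,x^1\in S$,
$$W_\alpha\big((1-\lambda)x^0+\lambda x^1\big)\le(1-\lambda)W_{\alpha_0}(x^0)+\lambda W_{\alpha_1}(x^1).\tag{7}$$
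Equivalently, for all $r_0,r_1\in\mathbb R$,
$$(1-\lambda)\,\mathcal S_{\alpha_0}^{r_0}+\lambda\,\mathcal S_{\alpha_1}^{r_1}\ \subseteq\ \mathcal S_\alpha^{(1-\lambda)r_0+\lambda r_1}.\tag{8}$$

The levels $\alpha_i$ lie in $(0,1)$ because $\alpha_i\le2\bar\Phi(b)e^{b^2/2}<1$. In practice, the three levels are given. If $\alpha_1<\alpha<\alpha_0\le\alpha e^{b^2/2}$, then (8) holds with
$$c_i=\sqrt{b^2+2\log(\alpha/\alpha_i)}-b,\qquad \lambda=\frac{c_0}{c_0-c_1}.\tag{9}$$
This weight does not depend on the dynamics, the dimension, or the horizon. The two sets on the left of (8) may be replaced by any under-approximations.

The proof simulates two copies of the system, whose disturbances average to the true ones, and applies the average of their controls. The next lemma provides the drift that separates the copies. Its discounting argument is adapted from van Handel's proof of Ehrhard's inequality [8, Sec. 2], with $b$ in place of $\Phi^{-1}$.

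**Lemma 2 (A drift adapted to an event).** Let $B$ be an $m$-dimensional Brownian motion on $[0,T']$ with augmented natural filtration $(\mathcal F_t)$. Let $F\in\mathcal F_{T'}$ have probability $\alpha\in(0,1)$. There is a progressively measurable process $\beta$ such that
$$\int_0^{T'}|\beta_t|^2\,dt\le1\ \text{ a.s.},\qquad \int_0^{T'}\beta_t\cdot dB_t=b(\alpha)\ \text{ a.s. on }F.$$

*Proof.* By martingale representation, $M_t:=P(F\mid\mathcal F_t)$ satisfies $dM_t=h_t\cdot dB_t$ for some $h$. For $j>1/\alpha$, let $\zeta_j$ be the first time that $M_t\le1/j$, capped at $T'$, and let $\zeta:=\lim_j\zeta_j$. On each interval $[0,\zeta_j]$, define
$$\eta_t:=b'(M_t)h_t,\qquad \Theta_t:=\exp\Big(-\tfrac12\int_0^t|\eta_{t'}|^2dt'\Big).$$
Itô's formula and (5) give $d\,b(M_t)=\eta_t\cdot dB_t+\frac12b(M_t)|\eta_t|^2dt$. Hence
$$d\big(\Theta_t\,b(M_t)\big)=\Theta_t\eta_t\cdot dB_t.$$
Set $\beta_t:=-\Theta_t\eta_t$ for $t<\zeta$, and $\beta_t:=0$ otherwise. Then $\int_0^{\zeta_j}|\beta_t|^2dt=1-\Theta_{\zeta_j}^2\le1$ for every $j$, which proves the first claim.

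A nonnegative martingale stays at zero once it gets there. So on $F$, where $M_{T'}=1$, the continuous path $M$ is bounded away from zero, and $\zeta_j=T'$ for large $j$. Therefore $\int_0^{T'}\beta_t\cdot dB_t=b(\alpha)-\Theta_{T'}b(1)=b(\alpha)$ on $F$. ∎

*Proof of Theorem 1.* Write $\lambda_0:=1-\lambda$, $\lambda_1:=\lambda$, and $x:=\sum_i\lambda_ix^i$. Let $\xi\in\mathcal A_\alpha$ attain the maximum in (6) at $x$.

Take a Brownian motion $B$ on $[0,T+1]$, and realize the disturbances as $D_t=B_{t+1}-B_t$. Let $Z$ be the first coordinate of $B_{T+1}-B_T$, and define $F:=\{\Phi(Z)\le\alpha\xi(D)\}$. Then
$$P(F\mid\mathcal F_T)=\alpha\xi(D),\qquad P(F)=\alpha.\tag{10}$$
Let $\beta$ be the process given by Lemma 2, and set
$$D^i_t:=D_t+c_i\int_t^{t+1}\beta_{t'}\,dt',\qquad t=0,\dots,T-1.$$
Since $\sum_i\lambda_ic_i=0$, we have $\sum_i\lambda_iD^i=D$.

Novikov's condition holds because $\int|\beta|^2\le1$. By Girsanov's theorem, $D^i$ is standard Gaussian under the probability measure with density
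$$L_i:=\exp\Big(-c_i\int_0^{T+1}\beta_t\cdot dB_t-\frac{c_i^2}2\int_0^{T+1}|\beta_t|^2dt\Big).$$
Lemma 2 shows that $L_i\ge\alpha_i/\alpha$ on $F$. Thus, for every Borel set $C$,
$$P(D^i\in C\mid F)\le\frac1{\alpha_i}E\big(L_i1_C(D^i)\big)=\frac1{\alpha_i}P(D\in C).\tag{11}$$
In other words, the law of $D^i$ given $F$ has a density in $\mathcal A_{\alpha_i}$.

Now let $u^0,u^1\in\mathcal N$, and define $U:=\sum_i\lambda_iu^i(D^i)\in A^T$. Each $U_t$ is $\mathcal F_t$-measurable, and $\mathcal F_t$ is independent of $(D_t,\dots,D_{T-1})$. Hence $u(D):=E(U\mid D)$ defines an element of $\mathcal N$. It follows that
$$\begin{aligned}
W_\alpha(x)&\le E\big(\xi(D)\Gamma(x,u(D),D)\big)\le E\big(\xi(D)\Gamma(x,U,D)\big)\\
&=E\big(\Gamma(x,U,D)\mid F\big)\\
&\le\sum_i\lambda_iE\big(\Gamma(x^i,u^i(D^i),D^i)\mid F\big)\\
&\le\sum_i\lambda_i\,\mathrm{CVaR}_{\alpha_i}\big(\Gamma(x^i,u^i(D),D)\big).
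\end{aligned}$$
The five steps use, in order, the choice of $\xi$, Jensen's inequality, (10), convexity of $\Gamma$, and (11) together with (2). Taking infima over $u^0$ and $u^1$ gives (7). ∎

**Remark 1 (Role of the assumptions).** Suppose that the maximum cost is a Bernoulli variable with mean $\alpha$, and let $\alpha_1<\alpha<\alpha_0$. Then $W_\alpha=W_{\alpha_1}=1>W_{\alpha_0}$, so (7) fails for every $\lambda<1$. Such a cost can arise from affine dynamics with a discrete disturbance, or from a Gaussian disturbance with an indicator function $g_K$. Some restriction on both the disturbance law and the cost is therefore needed.

### C. The Optimal Risk Scale

Theorem 1 suggests that the safe sets are the slices of one convex set, provided that the risk level is measured in a suitable coordinate.

**Definition 2 (Risk scale).** A *risk scale* is a $C^2$ function $q:(0,\infty)\to\mathbb R$ with $q'>0$. It assigns the coordinate $q(s)$ to the level $\alpha=e^{-s}$. Its *curvature* is $\tau_q:=-q''/q'$. The scale is *valid* for a system if the set
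$$\big\{(x,q(s),r):\ s>0,\ r\in\mathbb R,\ x\in\mathcal S^r_{e^{-s}}\big\}$$
is convex.

Validity means that (8) holds whenever $q(s)=(1-\lambda)q(s_0)+\lambda q(s_1)$, where $\alpha_i=e^{-s_i}$. If $\tau_q\ge\tau_{\tilde q}$, then $q$ is a concave function of $\tilde q$, so $q$ puts at least as much weight on the more cautious level. We therefore look for the least curved valid scale.

**Theorem 2 (Valid scales under feedback).** For a risk scale $q$, the following statements are equivalent.

1. $q$ is valid for every system that satisfies Assumption 1.
2. $q$ is valid for every linear system in which $m=1$, $A$ is a box, and $g_K$ is a maximum of finitely many affine functions.
3. $\tau_q(s)\ge b(e^{-s})^{-2}$ for all $s>0$.

Hence there is a least curved scale that is valid for all of these systems. It is unique up to increasing affine maps, and it is given by
$$p'(s)=\exp\Big(-\int_1^s\frac{dt}{\Phi^{-1}(1-e^{-t}/2)^2}\Big).$$

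The necessity of statement 3 rests on the following lemma, which we prove in the Appendix.

**Lemma 3 (Extremal systems).** Let $\alpha\in(0,1)$ and $0<\tau<b(\alpha)^{-2}$. For every sufficiently small $h>0$ and every $\epsilon>0$, there are a system as in statement 2 and a state $x$ such that
$$W_\alpha(x)\ge1-\epsilon,\qquad W_{\alpha e^{-h^2}}(x)\le1+h^2+\epsilon,\qquad W_{\alpha e^{h}}(x)\le1-h-\tfrac12\tau h^2+\epsilon.\tag{12}$$

*Proof of Theorem 2.* Statement 1 clearly implies statement 2.

Assume statement 2. Fix $\alpha=e^{-s}$ and $0<\tau<b(\alpha)^{-2}$. For each system in Lemma 3, the difference quotients of $W$ with respect to $q$ are nondecreasing. Inserting (12) and letting $\epsilon\to0$ gives
$$\frac{h+\tau h^2/2}{q(s)-q(s-h)}\le\frac{h^2}{q(s+h^2)-q(s)}.$$
After multiplication by $q'(s)$, the left side is $1+\frac12(\tau-\tau_q(s))h+o(h)$, and the right side is $1+O(h^2)$. Thus $\tau_q(s)\ge\tau$, and statement 3 follows.

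Assume statement 3, and define $w(x,q(s)):=W_{e^{-s}}(x)$. We must show that $w$ is convex. By Lemma 1, $w(x,y)$ is convex in $x$, nondecreasing in $y$, and locally Lipschitz. It remains to consider lines with direction $(v,1)$, where $v\in S$.

Fix $x$ and $y=q(s)$. Write $b=b(e^{-s})$ and $c:=h/(bq'(s))$. Statement 3 says that $q'(s)+b^2q''(s)\le0$, so
$$q\big(s\pm bc+c^2/2\big)=y\pm h+\tfrac12c^2\big(q'(s)+b^2q''(s)\big)+o(h^2)\le y\pm h+o(h^2).$$
Apply Theorem 1 with $\lambda=1/2$ and $c_1=-c_0=c$. Monotonicity and the Lipschitz property then yield
$$2w(x,y)\le w(x+hv,y+h)+w(x-hv,y-h)+o(h^2).$$
A continuous function of one variable $t$ that has this property at every point is convex. Indeed, after adding $\epsilon t^2$ and subtracting any affine function, it has no interior local maximum. This proves statement 1. ∎

## IV. Open-Loop Safe Sets

It is natural to ask how much of the curvature in Theorem 2 is caused by feedback. To answer this, replace $W_\alpha$ in Definitions 1 and 2 by
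$$W^{\mathrm{ol}}_\alpha(x):=\inf_{u\in A^T}\mathrm{CVaR}_\alpha\big(\Gamma(x,u,D)\big).$$
Define
$$z(s):=\Phi^{-1}(1-e^{-s}),\qquad \kappa(s):=e^s\varphi(z(s)).$$
The scale $z$ is the one in Ehrhard's inequality, and $\kappa(s)$ is the CVaR of a standard normal variable at level $e^{-s}$. Differentiation gives $z'=1/\kappa$ and $\kappa'=\kappa-z$. Therefore
$$\tau_z=\frac{\kappa-z}{\kappa},\qquad\tau_\kappa=\frac1{\kappa(\kappa-z)}-1.\tag{13}$$

**Theorem 3 (Valid scales in open loop).** A risk scale $q$ is valid for the open-loop safe sets of every system that satisfies Assumption 1 if and only if $\tau_q\ge\tau_\kappa$ on $(0,\infty)$.

The proof uses three known facts.

- For a standard Gaussian measure $\mu$ and closed convex sets $C_0,C_1$ of positive measure, $\Phi^{-1}(\mu((1-\lambda)C_0+\lambda C_1))\ge(1-\lambda)\Phi^{-1}(\mu(C_0))+\lambda\Phi^{-1}(\mu(C_1))$ [5].
- The hazard rate $\varphi/\bar\Phi$ is convex [14].
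- If $Y,Y'$ are integrable and $\mathrm{CVaR}_\alpha(Y)\le\mathrm{CVaR}_\alpha(Y')$ for all $\alpha$, then $E\psi(Y)\le E\psi(Y')$ for every nondecreasing convex $\psi$ [15, Sec. 4.A].

*Proof.* Let $\Psi(x,u,y)$ be the lower $\Phi(y)$-quantile of $\Gamma(x,u,D)$. It is nondecreasing in $y$. The first fact, applied to the sets $\{d:\Gamma(x^i,u^i,d)\le\Psi(x^i,u^i,y^i)\}$, shows that $\Psi$ is jointly convex. Let $\mathsf U$ be uniform on $(0,1)$, and put $Z_s:=\Phi^{-1}(1-e^{-s}\mathsf U)$. The quantile formula for CVaR gives
$$\mathrm{CVaR}_{e^{-s}}\big(\Gamma(x,u,D)\big)=E\Psi(x,u,Z_s),\qquad \mathrm{CVaR}_{e^{-c}}(Z_s)=\kappa(s+c)\quad(c\ge0).$$

The product $\kappa(\kappa-z)$ is the derivative of the hazard rate at $z(s)$. By the second fact and (13), $\tau_\kappa$ is nonincreasing. Hence $\kappa'(s+c)/\kappa'(s)$ is nondecreasing in $s$, which means that $\kappa(s+c)$ is a convex function of $\kappa(s)$.

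Let $(x,u,\kappa(s))=\sum_i\lambda_i(x^i,u^i,\kappa(s_i))$ be a convex combination of two points. Both $Z_{s_i}$ are decreasing functions of $\mathsf U$, so their quantiles add. Consequently,
$$\mathrm{CVaR}_{e^{-c}}(Z_s)=\kappa(s+c)\le\sum_i\lambda_i\kappa(s_i+c)=\mathrm{CVaR}_{e^{-c}}\Big(\sum_i\lambda_iZ_{s_i}\Big)$$
for all $c\ge0$. The third fact and the convexity of $\Psi$ give
$$E\Psi(x,u,Z_s)\le E\Psi\Big(x,u,\sum_i\lambda_iZ_{s_i}\Big)\le\sum_i\lambda_iE\Psi(x^i,u^i,Z_{s_i}).$$
Minimizing over $u^0$ and $u^1$ shows that $\kappa$ is valid. If $\tau_q\ge\tau_\kappa$, then $\kappa\circ q^{-1}$ is convex. Since $W^{\mathrm{ol}}$ is nondecreasing in $\kappa$, the scale $q$ is valid too.

For the converse, take $T=1$, $X_1=D_0\in\mathbb R$, and $g_K(x)=x$. Then $W^{\mathrm{ol}}_{e^{-s}}(x)\to\kappa(s)$ as $x\to-\infty$. Validity of $q$ forces $\kappa\circ q^{-1}$ to be convex, that is, $\tau_q\ge\tau_\kappa$. ∎

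## V. Numerical Examples

The numbers in this section are rounded values of the formulas above.

### A. Comparison of Scales

Table I compares the optimal feedback scale $p$ with three others. The last column is the scale $\log(1-\alpha)$, which is the one used in [4] if $\alpha$ is read as a failure probability. Its curvature is $1/(1-\alpha)$.

**Table I. Curvatures of four risk scales**

| $\alpha$ | Open loop, $\kappa$ | Ehrhard, $z$ | Feedback, $p$ | $\log(1-\alpha)$ |
|---|---|---|---|---|
| 0.5 | 0.571 | 1.000 | 2.198 | 2.000 |
| 0.05 | 0.160 | 0.203 | 0.260 | 1.053 |
| 0.01 | 0.107 | 0.127 | 0.151 | 1.010 |
| 0.001 | 0.073 | 0.082 | 0.092 | 1.001 |

By Theorem 2, neither $\kappa$ nor $z$ is valid for all linear systems under feedback. The scale $\log(1-\alpha)$ fails near $\alpha=0.5$, and at small $\alpha$ it is far more curved than necessary.

### B. Temperature System

The thermostatically controlled load in [2] has affine dynamics, $A=[0,1]$, and $g_K(x)=\max(x-21,20-x)$. It satisfies Assumption 1 if we take $S=\mathbb R$ and replace the discrete disturbances of [2] by Gaussian ones. Suppose that its safe sets are known at $\alpha_0=0.05$ and $\alpha_1=0.001$.

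Table II lists the weight that (8) places on the more cautious set. Nestedness alone corresponds to the weight one. The last column is $(\kappa(s)-\kappa(s_0))/(\kappa(s_1)-\kappa(s_0))$. By the uncontrolled example at the end of Sec. IV, no smaller weight can work for all linear systems.

**Table II. Interpolation weights**

| Target level $\alpha$ | Weight from (9) | Lower bound for any universal rule |
|---|---|---|
| 0.01 | 0.484 | 0.462 |
| 0.005 | 0.655 | 0.636 |

Theorem 1 also gives outer bounds by extrapolation. Taking $(\alpha_0,\alpha,\alpha_1)=(0.05,0.01,10^{-6})$ and $x^0=x^1=x$ yields
$$W_{10^{-6}}(x)\ge W_{0.01}(x)+3.33\,\big(W_{0.01}(x)-W_{0.05}(x)\big).$$
Thus two computations at moderate levels can exclude a state from a safe set at a level that is hard to reach by sampling.

## VI. Concluding Remarks

For convex systems with Gaussian disturbances, the risk-sensitive safe sets at all levels $\alpha\in(0,1)$ and all thresholds are slices of one convex set. We have identified the least curved scale for which this always holds, both with and without feedback.

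Three questions remain open. First, Theorem 2 is exact among scales, but we have not determined the best universal weight for three prescribed levels; Table II only brackets it. Second, a less curved scale may suffice when the horizon and dimension are fixed. Third, the proof of Theorem 1 uses a minimax theorem, so it certifies a state without giving a formula for a policy that attains the bound.

## Appendix

We prove Lemma 3. Fix $\alpha\in(0,1)$ and $0<\tau<b(\alpha)^{-2}$. Let $Z=(Z_1,\dots,Z_n)$ be standard Gaussian. Functions on $\mathbb R^n$ that appear inside an expectation are evaluated at $Z$.

Given $\mu\in\mathbb R$ and $\sigma\ge1$, let $V$ be the density of $N(\mu,\sigma^2)^{\otimes n}$ with respect to $N(0,1)^{\otimes n}$. Then
$$\log V(z)=\nu|z|^2+(\text{an affine function of }z),\qquad \nu:=\tfrac12(1-\sigma^{-2}).\tag{14}$$

**Lemma 4 (Test functions).** There are $n$, $\mu$, $\sigma^2\in(1,2)$, a compactly supported smooth function $Y\ge0$, and $R\in C_b^\infty(\mathbb R^n)$ such that

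(a) $P(Y>0)<\alpha$ and $EY=\tau$;

(b) $E(VR)=0$ and $E(VR^2)<\tau$;

(c) $E(\partial_kY-V\partial_kR\mid Z_1,\dots,Z_k)=0$ for $k=1,\dots,n$.

*Proof.* We start in continuous time, with a scalar Brownian motion $B$ and its filtration $(\mathcal F_t)$. For a bounded random variable $Y$, write $Y_t:=E(Y\mid\mathcal F_t)$. For a positive martingale $(V_t)$ with $V_0=1$, define
$$I(Y,V):=E\int\frac{d\langle Y\rangle_t}{V_t}.$$
Call the pair $(Y,V)$ *good* if $Y\ge0$, $P(Y>0)<\alpha$, and $\tau I(Y,V)<(EY)^2$.

*Step 1: A good pair exists.* Choose $b_1>b(\alpha)$ and $\delta\in(0,1)$ with $\tau b_1^2<(1-\delta)^3$. Let $\zeta$ be the first time that $B$ reaches $b_1$. Let $\varphi_t$ be the $N(0,t)$ density for $t>0$, and set $\varphi_t:=0$ for $t\le0$. Define
$$H(t,x):=\int_{1-\delta}^1\varphi_{t'-t}(x)\,dt',\qquad Y:=H(\zeta\wedge1,\,b_1-B_{\zeta\wedge1}),\qquad v_t:=P(1-\delta\le\zeta\le1\mid\mathcal F_t).$$
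The function $H$ is bounded and continuous on $[0,1]\times[0,\infty)$. It solves $\partial_tH+\frac12\partial_x^2H=0$ for $x>0$, and $H(1,\cdot)=0$. In particular,
$$P(Y>0)\le P(\zeta<1)=2\bar\Phi(b_1)<\alpha.$$

The first-passage density over a distance $x$ is $(x/t)\varphi_t(x)=-\varphi_t'(x)$. Hence $v_t=-\partial_xH(t,b_1-B_t)$ for $t<\zeta\wedge1$. Together with Itô's formula, this gives
$$dY_t=v_t1_{\{t<\zeta\}}\,dB_t\ \text{ on }[0,1],\qquad EY=H(0,b_1)\ge(1-\delta)v_0/b_1.$$
Set $V_t:=\delta+(1-\delta)v_t/v_0$. Then
$$I(Y,V)\le\frac{v_0}{1-\delta}\,E\int_0^1v_t\,dt=\frac{v_0^2}{1-\delta}.$$
The pair is good by the choice of $b_1$ and $\delta$.

*Step 2: One can take $V_t=e^{B_t-t/2}$.* The martingale $V$ of Step 1 is bounded and at least $\delta$. Thus $dV_t=V_t\gamma_t\,dB_t$ with $E\int_0^1\gamma_t^2dt<\infty$. Approximate $\gamma$ in $L^2(dt\times dP)$ by elementary adapted processes $\gamma^j$ on deterministic partitions, each taking finitely many values, none of them zero. The stochastic exponentials $V^j$ of $\int\gamma^jdB$ converge to $V$ uniformly in probability.

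Let $\zeta_j$ be the first time that $V^j\le\delta/2$, capped at one. Then $P(\zeta_j<1)\to0$ and $EY_{\zeta_j}=EY$. Bounded convergence gives $I(Y_{\zeta_j},V^j)\to I(Y,V)$. So $(Y_{\zeta_j},V^j)$ is good for some $j$, which we fix.

Extend $\gamma^j$ by the value one after time one, and let $\rho(t):=\int_0^t(\gamma^j)^2dt'$. By the Dambis–Dubins–Schwarz theorem, $\tilde B_{\rho(t)}:=\int_0^t\gamma^jdB$ defines a Brownian motion in the time-changed filtration. In the new clock, $V^j$ becomes $e^{\tilde B_t-t/2}$, and $\rho(1)$ is bounded by a constant $T_0$.

Because $\gamma^j$ is elementary and never zero, the path of $B$ on $[0,1]$ can be recovered from the path of $\tilde B$ on $[0,T_0]$, one partition interval at a time. Hence $Y_{\zeta_j}$ is a functional of $\tilde B$. Its conditional expectations in the time-changed filtration therefore agree with those in the filtration of $\tilde B$. The time change leaves $I$ unchanged. After renaming, we have a good pair on $[0,T_0]$ with $V_t=e^{B_t-t/2}$.

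*Step 3: Discretization.* For this $V$, the map $Y\mapsto I(Y,V)^{1/2}$ is a seminorm. The Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities give
$$I(Y,V)\le\|\langle Y\rangle_{T_0}\|_2\,\big\|\sup\nolimits_{t\le T_0}V_t^{-1}\big\|_2\le\mathrm{const}\cdot\|Y\|_4^2.$$
Approximate $Y$ in $L^4$ by variables $Y^j$ that are $C_b^\infty$ functions of $B$ at finitely many dyadic fractions of $T_0$. Let $\chi\ge0$ be smooth, vanish on $(-\infty,\epsilon]$, and satisfy $|\chi(y)-y^+|\le2\epsilon$. Then
$$\|\chi(Y^j)-Y\|_4\le2\epsilon+\|Y^j-Y\|_4,\qquad P(\chi(Y^j)>0)\le P(Y>0)+P(|Y^j-Y|>\epsilon).$$
Taking $\epsilon$ small and then $j$ large gives a good pair with $Y=J(B_{t_1},\dots,B_{t_l})$, where $J\in C_b^\infty$ and each $t_i/T_0$ is dyadic. By the Clark–Ocone formula, $dY_t=\eta_t\,dB_t$ with $\eta_t=E(\sum_{i:t_i\ge t}\partial_iJ\mid\mathcal F_t)$.

Let $n$ be a large power of two, and put $\Delta:=T_0/n$ and $Z_k:=(B_{k\Delta}-B_{(k-1)\Delta})/\sqrt\Delta$. Regard $Y$ as a function of $Z$. The variable $V_{T_0}$ is the density in (14) with $\mu=\sqrt\Delta$ and $\sigma=1$. A superscript $(k)$ will denote conditional expectation given $Z_1,\dots,Z_k$. Then $\partial_kY^{(k)}=\sqrt\Delta\,\eta_{k\Delta}$ and $V^{(k)}=V_{k\Delta}$. Hence
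$$I_n:=\sum_{k=1}^nE\,\frac{(\partial_kY^{(k)})^2}{V^{(k)}}$$
is a Riemann sum for $I(Y,V)=\int_0^{T_0}E(\eta_t^2/V_t)\,dt$, whose integrand is bounded and piecewise continuous. Fix $n$ so that $\tau I_n<(EY)^2$.

By dominated convergence, this strict inequality survives multiplication of $Y$ by a sufficiently wide smooth cutoff. So we may assume that $Y$ has compact support. Then $I_n$ is continuous in $\sigma$, and for some $\sigma^2\in(1,2)$,
$$\tau\sigma^2I_n<(EY)^2.\tag{15}$$

*Step 4: Construction of $R$.* Let $R_k(z_1,\dots,z_k)$ be the antiderivative in $z_k$ of $\partial_kY^{(k)}/V^{(k)}$ that has mean zero when $z_k\sim N(\mu,\sigma^2)$. Since $Y^{(k)}$ has compact support, $R:=\sum_kR_k$ belongs to $C_b^\infty$.

Under the product measure $V\,dP$, the $R_k$ are martingale differences. Thus $E(VR)=0$, and the Gaussian Poincaré inequality in the variable $z_k$ gives
$$E(VR^2)=\sum_kE(VR_k^2)\le\sigma^2\sum_kE\big(V(\partial_kR_k)^2\big)=\sigma^2I_n.$$
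For $j>k$, the derivative $\partial_kR_j$ also has mean zero when $z_j\sim N(\mu,\sigma^2)$. Therefore
$$E(V\partial_kR\mid Z_1,\dots,Z_k)=V^{(k)}\partial_kR_k=\partial_kY^{(k)},$$
which is (c). Finally, multiply both $Y$ and $R$ by $\tau/EY$. Then (a) holds, and (15) gives (b). ∎

We now turn these functions into a control problem. Its cost contains a log-normal factor with a heavy tail. For such a term, the first inequality in (3) is nearly an equality, as observed in [2, Lemma 4 and Remark 2].

*Proof of Lemma 3.* Take $Y$, $R$, and $V$ from Lemma 4, so that $0<\nu<1/4$ in (14). Choose a bounded Borel set $C\supseteq\{Y>0\}$ with $P(Z\in C)=\alpha$. Since $Y\ge0$, both $Y$ and $\nabla Y$ vanish outside $C$. Put
$$L:=\tfrac12\sup\|\nabla^2Y\|,\qquad L':=\tfrac12\sup\|\nabla^2R\|+L\sup_CV^{-1}.$$
By Lemma 4(b), $E(Ve^{-hR})=1+\frac12h^2E(VR^2)+O(h^3)$ with $E(VR^2)<\tau$. Hence every sufficiently small $h>0$ satisfies $h<\min(1,\log(1/\alpha))$, $2hL'\le\nu$, and
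$$E(Ve^{-hR})-h-h\tau(1-e^{-h})<1-h-\tfrac12\tau h^2.\tag{16}$$
Fix such an $h$.

*Step 1: The cost.* Let $T=n+1$, and let the disturbances be $Z_1,\dots,Z_n,Z_*$, in this order. Two large constants $M$ and $N$ will be chosen below. The controller selects

- $y\in[-1,1]$ and $\theta\in[0,1]$ at time zero;
- $a_k\in[-M,M]$ at time $k=1,\dots,n$, after observing $Z_1,\dots,Z_k$;
- $w\in[0,nM^2]$ at time $n$.

For $\omega\in\mathbb R^n$ and a smooth function $J$, define the following linear functions of $(\theta,a,w)$:
$$\Lambda_\omega J:=\theta J(\omega)+\nabla J(\omega)\cdot(a-\theta\omega),\qquad Q_\omega:=w-2\omega\cdot a+\theta|\omega|^2.$$
For disturbance values $(z,z_*)$, set
$$\begin{aligned}
\psi_1&:=h\sup_{\omega\in C}\big(\Lambda_\omega Y-LQ_\omega\big),\\
\psi_2&:=\sup_{\omega\in\mathbb R^n}\Big(\log V(z)-\nu|z-\omega|^2-h\Lambda_\omega R+hL\frac{1_C(\omega)}{V(\omega)}Q_\omega\Big),\\
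\phi&:=y-\theta h\tau+\alpha\psi_1+\alpha\exp\big(\psi_2-y+Nz_*-N^2/2\big).
\end{aligned}$$
By (14), both $\psi_1$ and $\psi_2$ are suprema of affine functions of the controls and disturbances, and both are finite. Hence $\phi$ is convex. On the control box, $\psi_1$ is bounded and $|\psi_2-\log V(z)|\le\mathrm{const}\cdot(1+|z|)$. So the maximum of $|\phi|$ over the controls is integrable.

Let $\hat W_{\alpha'}$ be the infimum of $\mathrm{CVaR}_{\alpha'}(\phi)$ over disturbance feedback laws. We first prove (12) for $\hat W$.

*Step 2: The two upper bounds.* Choose $y=h^2$ and $\theta=a=w=0$. Then $\psi_1=0$ and $\psi_2=\log V$. By (3),
$$\hat W_{\alpha e^{-h^2}}\le h^2+1.$$

Next choose $y=-h$ and $\theta=1$. Let $a_k$ be $Z_k$ clipped to $[-M,M]$, and let $w=|a|^2$. Then $Q_\omega=|a-\omega|^2$. Suppose that $(-M,M)^n$ contains the support of $Y$. Taylor's theorem gives $\psi_1\le hY(a)=hY(Z)$. It also gives
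$$-\Lambda_\omega R+L\frac{1_C(\omega)}{V(\omega)}Q_\omega\le-R(a)+L'|a-\omega|^2.$$
Since $|a-\omega|^2\le2|a-Z|^2+2|Z-\omega|^2$ and $2hL'\le\nu$, we obtain
$$\psi_2\le\log V(Z)-hR(a)+\nu|a-Z|^2.$$
Subadditivity, (3), and $EY=\tau$ now yield
$$\hat W_{\alpha e^h}\le-h-h\tau+e^{-h}h\tau+E\big(V e^{-hR(a)+\nu|a-Z|^2}\big).$$
The last integrand is at most a constant times $Ve^{\nu|Z|^2}$, which is integrable because $2\nu<1/2$. Its expectation therefore tends to $E(Ve^{-hR})$ as $M\to\infty$. By (16), we can fix $M$ so that, for every $N$,
$$\hat W_{\alpha e^h}\le1-h-\tfrac12\tau h^2.$$

*Step 3: The lower bound.* Consider any disturbance feedback law. Take $\omega=Z$ in the two suprema, and use $e^t\ge1+t$. Since $\Lambda_ZY=0$ when $Z\notin C$,
$$\begin{aligned}
1_C\psi_1&\ge h\Lambda_ZY-hL1_CQ_Z,\\
e^{\psi_2-y}&\ge V(1-y)-hV\Lambda_ZR+hL1_CQ_Z.
\end{aligned}$$
The terms with $Q_Z$ cancel in the sum. The controls $y$ and $\theta$ are deterministic, and $a_k-\theta Z_k$ is a function of $Z_1,\dots,Z_k$. Lemma 4 therefore gives
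$$E(\Lambda_ZY-V\Lambda_ZR)=\theta\tau+\sum_kE\big((\partial_kY-V\partial_kR)(a_k-\theta Z_k)\big)=\theta\tau.$$
It follows that
$$y-\theta h\tau+E(1_C\psi_1)+Ee^{\psi_2-y}\ge1.\tag{17}$$

Let $N$ be so large that $\epsilon_N:=\bar\Phi(N/2)<\alpha$, and define $\xi_N\in\mathcal A_\alpha$ by
$$\alpha\xi_N:=1_{\{Z_*>N/2\}}+\frac{\alpha-\epsilon_N}{\alpha(1-\epsilon_N)}\,1_C(Z)\,1_{\{Z_*\le N/2\}}.$$
As $N\to\infty$, $\xi_N\to1_C/\alpha$ in $L^1$. The first three terms of $\phi$ are bounded, so their contribution to $E(\xi_N\phi)$ is $y-\theta h\tau+E(1_C\psi_1)+o(1)$, uniformly over feedback laws.

The controls are independent of $Z_*$, and $E(e^{NZ_*-N^2/2}1_{\{Z_*>N/2\}})=1-\epsilon_N$. So the last term of $\phi$ contributes at least $(1-\epsilon_N)Ee^{\psi_2-y}$, and this expectation is bounded uniformly over feedback laws. By (2) and (17), $\hat W_\alpha\ge1-\epsilon/2$ for large $N$. Fix such an $N$.

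*Step 4: Realization by a linear system.* Let $\phi_j\uparrow\phi$ pointwise, where each $\phi_j$ is a maximum of finitely many affine functions. Take
$$A=[-1,1]\times[0,1]\times[-M,M]\times[0,nM^2],$$
and ignore the control coordinates that are not used at a given time. Let the state consist of a shift register, which stores the last $T$ pairs $(U_t,D_t)$, and a clock, which decreases by one at each step. These dynamics are affine. Let $x$ be the state with a zero register and clock value $T$, and set
$$g_K:=\phi_j(\text{register})-\ell\cdot\text{clock}.$$
Then $\Gamma(x,u,d)\downarrow\phi_j(u,d)$ as $\ell\to\infty$.

By Dini's theorem, both monotone limits are uniform in $u\in A^T$ for each $d$. By dominated convergence, we can choose $j$ and then $\ell$ so that $E\max_u|\Gamma(x,u,D)-\phi(u,D)|$ is as small as we wish. By (3) and Lemma 1, $W_{\alpha'}(x)$ is then within $\epsilon/2$ of $\hat W_{\alpha'}$ at each of the three levels. This proves (12). ∎
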